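\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ham}{ham}

\title{Individually Fair Baselines for Preference-Informed Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-informed individual fairness (PIIF), due to Kim, Korolova, Rothblum and Yona [ITCS 2020], rests on the idea that a policy may depart from individual fairness (IF) when the people concerned welcome the departure. Its definition, however, tests each pair of individuals separately, and never identifies an IF policy from which the departure is made. We ask whether such a \emph{baseline} exists: an IF policy that hands out the same supply of outcomes, and that every individual would be willing to exchange for the PIIF policy. When all individuals are similar, this is the classical fact that envy-freeness implies proportionality.

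We answer the question for general metrics. Exact baselines always exist for two outcomes, but may fail to exist for three, however much the metric is stretched. If each individual tolerates an error of $\eps$, then for $n$ individuals and $m\ge3$ outcomes the worst-case stretch is
\[
\Theta\left(\frac1\eps\sqrt{k\log\frac{2\min\{m,n\}}{k}}\right),\qquad k=\min\{m,\log n\}.
\]
In particular, stretch $O(\sqrt m/\eps)$ suffices for every population and every metric, and this is optimal. The baseline can be computed without knowing the preferences. For stochastic domination preferences no tolerance is needed, and the optimal stretch is then $m^{(1/2+o(1))m}$. In the multiple-task setting, no finite stretch suffices even when the tolerance is close to $1$.
\end{abstract}

\section{Introduction}

A decision-maker who claims that an algorithm is fair may be asked to justify the claim to an auditor, or to the people affected. Under \emph{individual fairness} (IF) \cite{DHPRZ}, the justification is direct. There is a metric $d$ that measures how much two individuals differ for the task at hand, and the lotteries they receive differ by no more than that.

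IF takes no account of what people want. Kim, Korolova, Rothblum and Yona \cite{KKRY} observed that it can therefore forbid giving everyone their first choice, and proposed \emph{preference-informed individual fairness} (PIIF) as a remedy. A policy $\pi$ is PIIF if, for every ordered pair $i,j$, individual $i$ weakly prefers $\pi(i)$ to some lottery $p^{i;j}$ within distance $d(i,j)$ of $\pi(j)$. The rationale is that nobody is wronged by a departure from IF that they themselves prefer.

\paragraph{A departure from what?}
The rationale suggests that there is an IF policy in the background. The definition does not supply one. It gives each individual a different hypothetical lottery for every comparison. These lotteries need not agree with each other, and they need not be made of the resources that were actually distributed.

Consider a placement office that assigns students to lotteries over internships, and reports that its assignment is PIIF. An auditor might reply: show me an individually fair way of distributing \emph{these same internships} that every student would give up for yours. If all students are equally qualified, the office has an answer. PIIF is then envy-freeness \cite{Foley,Varian}, and a student who envies no one also weakly prefers her lottery to an equal share of everything. In the language of fair division, envy-freeness implies proportionality.

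Now suppose there are two students at distance $0.01$, and two internships, which both students value at $0.99$ and $1$. Having no internship is worth $0$. The office gives one internship to each student, deterministically. This is PIIF, since the student with the worse internship likes it as much as a $99\%$ chance of the better one. Yet any other division of the two internships is strictly better for her, so she would not trade it away. The office has no answer for the auditor. It nearly has one, though, since a coin flip would improve her utility by only $0.005$. We would like to know whether PIIF policies always come this close.

\subsection{This Work: Individually Fair Baselines}

We study the following question.
\begin{center}
\emph{Can every PIIF policy be reached from a single IF policy by voluntary trade?}
\end{center}
Call a policy $\sigma$ an \emph{$(L,\eps)$-baseline} for $\pi$ if three conditions hold. It is IF for the stretched metric $L\cdot d$. It uses the same expected amount of every outcome as $\pi$. Finally, every individual weakly prefers $\pi(i)$ to $\sigma(i)$, up to an error of $\eps$ in total variation. A literal reading of the rationale for PIIF corresponds to $L=1$ and $\eps=0$.

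The second condition is what makes the passage from $\sigma$ to $\pi$ a trade. Without it, if everyone agreed on the worst outcome, then giving that outcome to everyone would be a baseline for every policy, however discriminatory.

Known tools give a first bound. Every $n$-point metric has a random partition into clusters of diameter at most $\eps$ that separates $i$ from $j$ with probability $O(\log n)\cdot d(i,j)/\eps$ \cite{Bartal,CKR}. Dividing equally within clusters gives a baseline with $L=O(\log n/\eps)$. This guarantee deteriorates as the population grows, even when there are only three outcomes.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, determines the stretch up to an absolute constant, in the number of individuals $n$, the number of outcomes $m\ge3$, and the tolerance $\eps$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Population & $n\le m$ & $m\le n\le 2^m$ & $n\ge 2^m$\\
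\midrule
Order of $\eps L$ & $\log n$ & $\sqrt{\log n\cdot\log(2m/\log n)}$ & $\sqrt m$\\
\bottomrule
\end{tabular}
\end{center}
Thus the pairwise guarantees of PIIF do add up to a global one, at a cost that is bounded in terms of the number of outcomes alone.

The upper bound comes from a statement that does not mention preferences. \emph{Any} policy can be made IF, with the stretch above, by randomly permuting its lotteries so that none moves farther than $\eps$ (Theorem~\ref{thm:pool}). The main technical step is a soft-min rule whose stability is measured on the resulting lottery rather than on the mixing weights.

The lower bound is an explicit family of PIIF policies. For each of them, every policy with the same supply and a sufficiently smaller stretch has average utility higher by more than $\eps$ (Theorem~\ref{thm:lower}).

We also settle when the tolerance can be removed. For expected utilities and $m\ge3$, the example above shows that it cannot. For stochastic domination it can, and the optimal stretch is governed by how ill-conditioned a $0/1$ matrix can be (Theorem~\ref{thm:sd}). Finally, we show that multiple-task PIIF carries no comparable guarantee.

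\paragraph{Organization.}
Section~\ref{sec:def} gives the definitions and states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove its two halves. Sections~\ref{sec:sd} and~\ref{sec:ads} treat stochastic domination and multiple tasks. Section~\ref{sec:disc} discusses related work and limitations.

\section{Baselines for PIIF Policies}\label{sec:def}

\paragraph{Preliminaries.}
Let $\X$ be a finite set of individuals and $\C$ a finite set of outcomes. A policy is a map $\pi:\X\to\Delta(\C)$, and its \emph{supply} is $\sum_i\pi(i)\in\R^\C$. The similarity metric $d:\X\times\X\to[0,1]$ is symmetric and obeys the triangle inequality; distinct individuals may be at distance $0$. We use $D(p,q)=\frac12\norm{p-q}_1$, and $\log$ is to base $2$.

We consider the two classes of \emph{structured preferences} from \cite{KKRY}. In both, individual $i$ has a utility function $u_i:\C\to[0,1]$. Under \emph{expected utility}, $p\succeq_i q$ means $\ip{u_i}{p}\ge\ip{u_i}{q}$. Under \emph{stochastic domination}, it means $p(S)\ge q(S)$ for every upper level set $S=\{c:u_i(c)\ge\theta\}$. In either case $\{q:p\succeq_i q\}$ is convex.

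\begin{definition}[PIIF \cite{KKRY}]
A policy $\pi$ is PIIF if for all $i,j\in\X$ there is $p^{i;j}\in\Delta(\C)$ with $D(p^{i;j},\pi(j))\le d(i,j)$ and $\pi(i)\succeq_i p^{i;j}$.
\end{definition}

\begin{definition}[Baseline]
A policy $\sigma$ is an $(L,\eps)$-baseline for $\pi$ if there are lotteries $q^i\in\Delta(\C)$ such that
\begin{gather}
D(\sigma(i),\sigma(j))\le L\cdot d(i,j)\quad\text{for all }i,j,\label{b:if}\\
\textstyle\sum_i\sigma(i)=\sum_i\pi(i),\label{b:supply}\\
D(q^i,\sigma(i))\le\eps\quad\text{and}\quad\pi(i)\succeq_i q^i\quad\text{for all }i.\label{b:pref}
\end{gather}
A policy satisfying \eqref{b:if} is called \emph{$L$-IF}, and $L$ is its \emph{stretch}.
\end{definition}
Note that \eqref{b:pref} implies $\ip{u_i}{\sigma(i)}\le\ip{u_i}{\pi(i)}+\eps$.

\subsection{Two outcomes versus three}

In two simple cases, the rationale for PIIF is literally correct.

\begin{proposition}
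Suppose preferences are structured. If $d$ takes only the values $0$ and $1$, or if $|\C|=2$, then every PIIF policy has a $(1,0)$-baseline.
\end{proposition}
\begin{proof}
In the first case, let $\sigma(i)$ be the average of $\pi(j)$ over the class $\{j:d(i,j)=0\}$. PIIF gives $\pi(i)\succeq_i\pi(j)$ for each such $j$, so $\pi(i)\succeq_i\sigma(i)$ by convexity. Conditions \eqref{b:if} and \eqref{b:supply} are immediate.

In the second case, let $a_i$ be the probability of the first outcome under $\pi(i)$, and set
\[
a_i^+=\max_j\,(a_j-d(i,j)),\qquad a_i^-=\min_j\,(a_j+d(i,j)).
\]
These are $1$-Lipschitz functions into $[0,1]$, and $a^-\le a\le a^+$. If $i$ strictly prefers the first outcome, PIIF gives $a_i^+=a_i$. If $i$ strictly prefers the second, it gives $a_i^-=a_i$. So every convex combination of $a^-$ and $a^+$ satisfies \eqref{b:if} and \eqref{b:pref}, and one of them has the same sum as $a$.
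\end{proof}

The example from the introduction shows that this stops at three outcomes.

\begin{proposition}\label{prop:three}
For every $\gamma\in(0,1)$ there is a PIIF policy, with two individuals, three outcomes and expected utilities, such that every $(L,\eps)$-baseline with $\eps\le\gamma/4$ has $L\ge1/(2\gamma)$.
\end{proposition}
\begin{proof}
Both individuals value the outcomes $\bot,c_1,c_2$ at $0,1-\gamma,1$. Let $d(1,2)=\gamma$, $\pi(1)=c_1$ and $\pi(2)=c_2$. The lotteries $p^{1;2}=(1-\gamma)c_2+\gamma\bot$ and $p^{2;1}=c_1$ show that $\pi$ is PIIF. By \eqref{b:supply}, a baseline has the form $\sigma(1)=(1-\theta)c_1+\theta c_2$ and $\sigma(2)=\theta c_1+(1-\theta)c_2$. By \eqref{b:pref}, $\theta\gamma\le\eps$. Hence $D(\sigma(1),\sigma(2))=1-2\theta\ge1/2$.
\end{proof}

\subsection{The optimal stretch}

Let $L^*(n,m,\eps)$ be the infimum of those $L$ for which every PIIF policy with at most $n$ individuals, at most $m$ outcomes and structured preferences has an $(L,\eps)$-baseline. For $n\ge2$, define
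\[
\Lambda(n,m)=\sqrt{k\log\frac{2\min\{m,n\}}{k}},\qquad\text{where }k=\min\{m,\log n\}.
\]

\begin{theorem}\label{thm:main}
For all $n\ge2$, $m\ge3$ and $0<\eps\le1/64$,
\[
L^*(n,m,\eps)=\Theta\bigl(\Lambda(n,m)/\eps\bigr),
\]
with absolute implied constants. In particular, $\sup_nL^*(n,m,\eps)=\Theta(\sqrt m/\eps)$.
\end{theorem}

\section{Constructing Baselines by Local Pooling}\label{sec:upper}

Equal division pools everyone's lottery. The following theorem pools only among similar individuals. It applies to arbitrary policies.

\begin{theorem}[Local pooling]\label{thm:pool}
Let $\pi$ be any policy with at most $m$ outcomes, let $\eps>0$ and $N\ge2$, and suppose $\X$ can be partitioned into at most $N$ sets of diameter at most $\eps/3$. Then there is a doubly stochastic matrix $W$, with $W_{ij}=0$ whenever $d(i,j)>\eps$, such that $\sigma(i)=\sum_jW_{ij}\pi(j)$ is $L$-IF for $L=O(\Lambda(N,m)/\eps)$.
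\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:pool} with $N=n$. The columns of $W$ sum to $1$, which gives \eqref{b:supply}. Let $q^i=\sum_jW_{ij}p^{i;j}$. Then $\pi(i)\succeq_i q^i$ by convexity, and $D(q^i,\sigma(i))\le\sum_jW_{ij}d(i,j)\le\eps$.
\end{proof}

The requirements on $W$ form a linear program of size polynomial in $|\X|$ and $|\C|$, and the preferences do not appear in it. Allowing $N<n$ helps for low-dimensional metrics. If $d$ comes from any norm on $\R^\tau$, we may take $N\le(1+12/\eps)^\tau$. This gives stretch $O(\eps^{-1}\sqrt{\tau\log(2/\eps)\log(2m)})$ for $\eps\le1$.

\subsection{A stable soft-min over lotteries}

We first show how to mix the nearly cheapest members of a list of lotteries so that the mixture is stable under changes in the costs.

\begin{lemma}\label{lem:select}
There is an absolute constant $C_0$ with the following property. For all $N\ge2$ and $p_1,\dots,p_N\in\Delta(\C)$ with $|\C|\le m$, there is a map $w:\R^N\to\Delta([N])$ such that for all $y,\tilde y$,
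\begin{enumerate}
\item[(a)] $w_j(y)=0$ whenever $y_j>5+\min_\ell y_\ell$;
\item[(b)] $\bigl\lVert\sum_j(w_j(y)-w_j(\tilde y))\,p_j\bigr\rVert_1\le C_0\,\Lambda(N,m)\,\norm{y-\tilde y}_\infty$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Intuition.}
There are two natural ways to stabilize the mixture. Entropy regularization, of both the weights and the mixture, costs $\sqrt{\log N\log m}$. Averaging over a random linear perturbation, as in the Steiner point of a convex body, costs $\sqrt m$. We split the outcomes into about $k$ blocks, regularize inside the blocks, and perturb between them. The work lies in showing that the two devices do not interfere.

\begin{proof}
\emph{Step 1: the rule.}
Let $k=\min\{m,\log N\}$, $K=\lceil k\rceil$ and $B=\lceil m/K\rceil$. After adding outcomes of probability zero, we may partition $\C$ into blocks $\C_1,\dots,\C_K$ of size $B$. Put $\alpha=\ln(N+1)$ and $\beta=\ln(2B)$. For $\lambda\in\Delta([N])$, $a\in[K]$ and $c\in\C_a$, define
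\[
q=\sum_j\lambda_jp_j,\qquad z_a=q(\C_a),\qquad x_c=q_c+\frac{z_a+1/K}{B},\qquad s_a=2z_a+\frac1K,\qquad r_c=\frac{x_c}{s_a}.
\]
Then $s_a=\sum_{c\in\C_a}x_c$ and $\sum_as_a=3$. The vector $r^a=(r_c)_{c\in\C_a}$ is a probability distribution with all entries at least $1/(2B)$. For $y\in\R^N$, $g\in\R^K$ and $\nu\ge0$, let
\[
F_\nu(\lambda)=\ip y\lambda-\ip gz+\frac1\alpha\sum_j\Bigl(\lambda_j+\frac1N\Bigr)\ln\Bigl(\lambda_j+\frac1N\Bigr)+\frac1\beta\sum_cx_c\ln r_c+\nu\sum_j\lambda_j\ln\lambda_j .
\]
Let dots denote derivatives in a direction $\dot\lambda$ tangent to the simplex. Since $x$ and $s$ are affine in $\lambda$, the second derivative of $\sum_cx_c\ln r_c=\sum_cx_c\ln x_c-\sum_as_a\ln s_a$ is
\[
\sum_c\frac{\dot x_c^2}{x_c}-\sum_a\frac{\dot s_a^2}{s_a}=\sum_as_a\sum_{c\in\C_a}\frac{\dot r_c^2}{r_c}.
\]
Here we substituted $\dot x_c=\dot s_ar_c+s_a\dot r_c$ and used $\sum_{c\in\C_a}\dot r_c=0$. By Cauchy--Schwarz,
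\begin{equation}\label{eq:hess}
\nabla^2F_\nu[\dot\lambda,\dot\lambda]\ \ge\ \frac{\norm{\dot\lambda}_1^2}{2\alpha}+\frac1\beta\sum_as_a\norm{\dot r^a}_1^2 .
\end{equation}
So $F_\nu$ has a unique minimizer $\lambda^\nu(y,g)$ on the simplex. Let $g_1,\dots,g_K$ be independent with density $\rho(\theta)=\frac{15}{16}(1-\theta^2)^2$ on $[-1,1]$, and define
\[
w(y)=\E_g\,\lambda^0(y,g).
\]

\emph{Step 2: the support.}
Fix $g\in[-1,1]^K$, and consider the partial derivatives in $\lambda_j$ of the second, third and fourth terms of $F_0$. That of the second lies in $[-1,1]$. That of the third lies in an interval of length $1$ that does not depend on $j$. That of the fourth is $\beta^{-1}\sum_c(\partial x_c/\partial\lambda_j)\ln r_c$. It lies in $[-2,0]$, because the coefficients $\partial x_c/\partial\lambda_j$ are nonnegative with sum $2$, and $-\beta\le\ln r_c\le0$. If $\lambda^0_j>0$, optimality gives $\partial F_0/\partial\lambda_j\le\partial F_0/\partial\lambda_\ell$ for all $\ell$. Hence $y_j\le y_\ell+5$, which proves (a).

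\emph{Step 3: sensitivity of the minimizer.}
As $\nu\to0$, $F_\nu\to F_0$ uniformly, so $\lambda^\nu(y,g)\to\lambda^0(y,g)$. By bounded convergence it suffices to prove (b) for $\E_g\lambda^\nu$, with a constant independent of $\nu>0$. For $\nu>0$ the minimizer lies in the relative interior of the simplex. By \eqref{eq:hess} and the implicit function theorem, it is a smooth function of $(y,g)\in\R^N\times\R^K$. From now on, $\lambda,q,z,s,r$ are evaluated at this minimizer.

Differentiate the first-order condition in a direction $(\dot y,\dot g)$ and take the inner product with the resulting $\dot\lambda$. This gives $\nabla^2F_\nu[\dot\lambda,\dot\lambda]=-\ip{\dot y}{\dot\lambda}+\ip{\dot g}{\dot z}$. Fix $e\in[-1,1]^N$. Write a prime for the derivative in the $y$-direction $e$, and $\partial_a$ for $\partial/\partial g_a$. In the direction $e$, the right side of \eqref{eq:hess} is at most $\norm{\lambda'}_1$. Since $\xi-\xi^2/(2\alpha)\le\alpha/2$ for all $\xi$, we get
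\begin{equation}\label{eq:y}
\norm{q'}_1\le\norm{\lambda'}_1\le2\alpha,\qquad\sum_as_a\norm{(r^a)'}_1^2\le\frac{\alpha\beta}2 .
\end{equation}
In the direction of $g_a$, we get
\begin{equation}\label{eq:g}
\sum_bs_b\norm{\partial_ar^b}_1^2\le\beta\,\partial_az_a .
\end{equation}
Finally, $\min_\lambda F_\nu$ has gradient $\lambda$ in $y$ and gradient $-z$ in $g$. Its mixed partial derivatives commute, so
\begin{equation}\label{eq:sym}
z_a'=-\partial_aY,\qquad\text{where }Y=\ip e\lambda\in[-1,1].
\end{equation}

Fix a test vector $f\in[-1,1]^\C$. Our task is to bound $\E\ip f{q'}$. For $c\in\C_a$ we have $q_c=s_ar_c-(z_a+1/K)/B$, and therefore
\begin{equation}\label{eq:split}
\ip f{q'}=\sum_as_a\sum_{c\in\C_a}f_cr_c'+\sum_az_a'v_a,\qquad\text{where }v_a=\sum_{c\in\C_a}f_c\Bigl(2r_c-\frac1B\Bigr).
\end{equation}
The first sum vanishes if $B=1$. In general it is at most $\sqrt{3\alpha\beta/2}$, by \eqref{eq:y} and Cauchy--Schwarz. The numbers $2r_c-1/B$ are nonnegative and sum to $1$ on each block. So $|v_a|\le1$, and also $|\partial_av_b|\le2\norm{\partial_ar^b}_1$.

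\emph{Step 4: movement between blocks.}
Let $\psi(\theta)=-4\theta/(1-\theta^2)$ be the logarithmic derivative of $\rho$, and let $\zeta(\theta)=4(1+\theta^2)/(1-\theta^2)^2$ be the derivative of $-\psi$. Direct integration gives $\E\,\psi(g_a)^2=\E\,\zeta(g_a)=10$. For a smooth vector field $V$ on the cube, let
\[
\delta V=\sum_a\bigl(\partial_aV_a+\psi(g_a)V_a\bigr).
\]
Integration by parts gives $\E[\omega\,\delta V]=-\E\sum_aV_a\partial_a\omega$ for smooth $\omega$. The formula also holds for $\omega=\delta v$, because $\rho\psi$ vanishes at $\pm1$ and both $\rho\psi^2$ and $\rho\zeta$ are bounded. By \eqref{eq:sym},
\begin{equation}\label{eq:ibp}
\E\sum_az_a'v_a=\E[Y\,\delta v]\le\sqrt{\E(\delta v)^2}.
\end{equation}
Since $\partial_b(\delta v)=\delta(\partial_bv)-\zeta(g_b)v_b$, two more integrations by parts give
\begin{equation}\label{eq:second}
\E(\delta v)^2=\E\sum_b\zeta(g_b)v_b^2+\E\sum_{a,b}\partial_av_b\,\partial_bv_a .
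\end{equation}
The first term is at most $10K$. For the second, we use
$2\,\partial_av_b\,\partial_bv_a\le\frac{s_b}{s_a}(\partial_av_b)^2+\frac{s_a}{s_b}(\partial_bv_a)^2$
and then \eqref{eq:g}:
\[
\sum_{a,b}\partial_av_b\,\partial_bv_a\le\sum_a\frac1{s_a}\sum_bs_b(\partial_av_b)^2\le4\beta\sum_a\frac{\partial_az_a}{s_a}=2\beta\sum_a\partial_a\ln(1+2Kz_a).
\]
We integrate by parts once more, and use $\ln(1+\xi)\le\sqrt\xi$ and $\sum_az_a=1$:
\[
\sum_a\E\,\partial_a\ln(1+2Kz_a)=-\sum_a\E\bigl[\psi(g_a)\ln(1+2Kz_a)\bigr]\le\sum_a\sqrt{20K\,\E z_a}\le\sqrt{20}\,K .
\]
Thus $\E(\delta v)^2\le(10+9\beta)K$.

\emph{Step 5: the bound.}
The vectors $e$ and $f$ were arbitrary. By \eqref{eq:y}, \eqref{eq:split} and \eqref{eq:ibp}, the map $y\mapsto\E_gq$ is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant at most
\[
\min\Bigl\{2\alpha,\ \ \mathbf 1_{B>1}\sqrt{3\alpha\beta/2}+\sqrt{(10+9\beta)K}\Bigr\}.
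\]
If $m>N$, then $\Lambda(N,m)^2\ge\frac12\log^2N$ and the first expression suffices. If $m\le\log N$, then $K=m$ and $B=1$, so the second is $O(\sqrt m)$. Otherwise $k=\log N$, both $\alpha$ and $K$ are $O(k)$, and $\beta\le\ln(4m/k)$. So the second expression is $O(\sqrt{k\log(2m/k)})$. In all cases the constant is $O(\Lambda(N,m))$.
\end{proof}

\subsection{Preserving the supply}

Applying Lemma~\ref{lem:select} with costs proportional to $d(i,\cdot)$ would give a fair and local mixture, but it might overuse some lotteries. By duality, it is enough to handle one vector of prices at a time. Given prices, we arrange that nobody draws on a lottery more expensive than their own.

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Let $L=9C_0\Lambda(N,m)/\eps$. Let $\mathcal W$ be the set of row-stochastic matrices $W$ that vanish when $d(i,j)>\eps$ and for which $i\mapsto\sum_jW_{ij}\pi(j)$ is $L$-IF. This set is compact and convex. We claim that for every $P\in\R^\X$ there is $W\in\mathcal W$ with
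\begin{equation}\label{eq:cheap}
W_{ij}>0\ \Longrightarrow\ P_j\le P_i .
\end{equation}
For such a matrix, $\sum_jP_j\sum_iW_{ij}\le\sum_iP_i$. So no hyperplane strictly separates the all-ones vector from the column-sum vectors of $\mathcal W$, and $\mathcal W$ contains a doubly stochastic matrix.

To prove the claim, put $R=\eps/3$. From each set of the partition, choose a representative of least price. List the representatives as $j_1,\dots,j_N$, with repetition if necessary. Let $J_\ell$ be the set of representatives strictly cheaper than $j_\ell$. For each $i\in\X$, define $y^i\in\R^N$ by
\[
y^i_\ell=\max\bigl\{0,\ d(i,j_\ell)-2R,\ 2R-d(i,J_\ell)\bigr\},
\]
where $d(i,\emptyset)=\infty$. Then $\norm{y^i-y^{i'}}_\infty\le d(i,i')$. Also $\min_\ell y^i_\ell=0$, as is seen by taking the cheapest representative within distance $2R$ of $i$.

Apply Lemma~\ref{lem:select} to $p_\ell=\pi(j_\ell)$, and let $W_{ij}=\sum_{\ell:j_\ell=j}w_\ell(6y^i/R)$. By part (b), the resulting policy is $L$-IF. By part (a), a positive weight $w_\ell$ implies $y^i_\ell<R$. This has two consequences. First, $d(i,j_\ell)<3R=\eps$, so $W\in\mathcal W$. Second, $d(i,J_\ell)>R$, so the representative of the set containing $i$ is not in $J_\ell$. Its price is therefore at least $P_{j_\ell}$, and by its choice it is at most $P_i$. This proves \eqref{eq:cheap}.
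\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

A baseline need not arise from pooling, and it may be tailored to the preferences. We show that this freedom does not help, even if \eqref{b:pref} is required only on average.

\begin{theorem}\label{thm:lower}
Let $t\ge1$ be an integer, let $h\ge1$ be a power of two, and let $0<\eps\le1/64$. There is a PIIF policy $\pi$, with $2^{th}$ individuals, $h4^t+1$ outcomes and expected utilities, with the following property. If $\sigma$ is $L$-IF, has the same supply as $\pi$, and has average utility at most $\eps$ above that of $\pi$, then
\[
L\ge\frac{t\sqrt h}{182\,\eps}.
\]
\end{theorem}

\noindent\textbf{Intuition.}
The individuals are the vertices of a hypercube, and each is described by a list of angles. The policy gives each individual a lottery that encodes their angles, and which they dislike. Between neighbors, the lottery changes to first order in the angles, while envy is only of second order. This lets the policy be PIIF for a very small metric. A policy that changes slowly along the edges cannot follow the angles, and so it makes people better off.

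\begin{proof}
\emph{The instance.}
Let $H$ be an $h\times h$ Hadamard matrix and let $\X=(\{\pm1\}^h)^t$. For $x=(x_1,\dots,x_t)$, $r\in[t]$ and $a\in[h]$, put $Z_{r,a}(x)=(Hx_r)_a/\sqrt h$. Let $\ham(x,y)$ be the fraction of the $th$ coordinates on which $x$ and $y$ differ. The outcomes are $\bot$ and the triples $(a,s,s')\in[h]\times\{\pm1\}^t\times\{\pm1\}^t$. Define
\[
\varphi_x(a,s,s')=\frac1t\sum_{r}\bigl(s_r\cos Z_{r,a}(x)+s'_r\sin Z_{r,a}(x)\bigr)\in[-\sqrt2,\sqrt2].
\]
Let $\gamma=8\eps\le1/8$. Set $u_x(\bot)=0$ and $u_x=\frac12-\gamma\varphi_x\in[\frac14,\frac34]$ on the triples, and let $d=8\gamma\ham$. The lottery $\pi(x)$ draws $a$ uniformly, and then draws independent signs $s_r$ and $s'_r$ with means $\cos Z_{r,a}(x)$ and $\sin Z_{r,a}(x)$.

\emph{The policy is PIIF.}
Since $H/\sqrt h$ is orthogonal, $\sum_{r,a}(Z_{r,a}(x)-Z_{r,a}(y))^2=4th\ham(x,y)$. Hence
\begin{equation}\label{eq:kernel}
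\ip{\varphi_x}{\pi(y)}=\frac1{th}\sum_{r,a}\cos\bigl(Z_{r,a}(x)-Z_{r,a}(y)\bigr)\ge1-2\ham(x,y),
\end{equation}
with equality when $x=y$. So $\ip{u_x}{\pi(y)}\le\ip{u_x}{\pi(x)}+d(x,y)/4$. Let $p^{x;y}=(1-d(x,y))\pi(y)+d(x,y)\bot$. Its utility for $x$ is below that of $\pi(y)$ by at least $d(x,y)/4$, so $\pi(x)\succeq_xp^{x;y}$.

\emph{The policy $\sigma$ is correlated with $\varphi$.}
Having the same supply as $\pi$, the policy $\sigma$ never uses $\bot$. Let $x$ and $y$ be independent and uniform. The assumption on average utility gives $\E\ip{\varphi_x}{\sigma(x)}\ge1-\eps/\gamma=7/8$. The supply condition and \eqref{eq:kernel} give
\[
\ip{\E\varphi_x}{\E\sigma(y)}=\E\ip{\varphi_x}{\pi(y)}=\cos(1/\sqrt h)^{2h}\le1/e,
\]
because $Z_{r,a}(x)-Z_{r,a}(y)$ is a sum of $2h$ independent uniform terms $\pm1/\sqrt h$. Summing over the triples $c$, we conclude that
\begin{equation}\label{eq:cov}
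\sum_c\Cov\bigl(\varphi_x(c),\sigma(x)_c\bigr)\ge\frac78-\frac1e>\frac12 .
\end{equation}

\emph{Correlation requires stretch.}
Let $x^\ell$ be $x$ with its $\ell$th coordinate flipped. For any real functions $f,g$ on the cube,
\begin{equation}\label{eq:mart}
\Cov(f,g)\le\frac14\sum_{\ell=1}^{th}\max_x|f(x)-f(x^\ell)|\cdot\E|g(x)-g(x^\ell)| .
\end{equation}
To see this, reveal the coordinates one at a time. The covariance is the sum over $\ell$ of the expected products of the $\ell$th martingale differences of $f$ and $g$. The $\ell$th difference of $f$ is the conditional expectation of $(f(x)-f(x^\ell))/2$ given the first $\ell$ coordinates, and likewise for $g$.

A flip affects $Z_{r,a}$ for only one $r$, and changes it by $2/\sqrt h$. So it changes $\varphi_x(c)$ by at most $2\sqrt2/(t\sqrt h)$. It changes $\sigma(x)$ by at most $16\gamma L/(th)$ in $\ell_1$. Summing \eqref{eq:mart} over $c$, the left side of \eqref{eq:cov} is at most
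\[
\frac{th}4\cdot\frac{2\sqrt2}{t\sqrt h}\cdot\frac{16\gamma L}{th}=\frac{64\sqrt2\,\eps L}{t\sqrt h}.
\]
The theorem follows, since $128\sqrt2<182$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $M=\min\{m,n\}\ge k$ and $T=\log(2M/k)$, so that $\Lambda^2=kT$. If $k=m$ then $T=1$, and otherwise $T\le\log(2n)=k+1$. So $1\le T\le2k$.

If $k<16$, then $\Lambda=O(1)$, and Proposition~\ref{prop:three} with $\gamma=4\eps$ suffices. If $k\ge16$, let $t=\lceil T/32\rceil\le k/8$, and let $h$ be the largest power of two that is at most $k/(8t)$. Then $2^{th}\le n$, and
\[
h4^t\le\frac k2\Bigl(\frac{2M}k\Bigr)^{1/16}\le0.53\,M\le m-1 .
\]
So the instance of Theorem~\ref{thm:lower} is admissible, and $t^2h\ge tk/16\ge\Lambda^2/512$.
\end{proof}

\paragraph{The role of the supply condition.}
At the fixed tolerance $\eps=1/64$, the bound $L=\Omega(t\sqrt h)$ holds even if \eqref{b:supply} is dropped. To see this, double all the angles and halve the means of the signs. Delete $\bot$, and take $u_x=\frac12-\frac13\varphi_x$ and $d=\min\{1,8\ham\}$. Now $\frac12-4\ham(x,y)\le\ip{\varphi_x}{\pi(y)}\le\frac12$. The policy is PIIF, because $p^{x;y}$ can mix $\pi(y)$ with weight $d(x,y)$ on an outcome where $\varphi_x\ge1$.

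Condition \eqref{b:pref} gives $\E\ip{\varphi_x}{\sigma(x)}\ge\frac12-\frac3{64}>0.45$. On the other hand, $|\E\varphi_x(c)|\le|\cos(2/\sqrt h)|^h<0.42$ for every outcome $c$. So the sum in \eqref{eq:cov} exceeds $0.03$ whatever the supply of $\sigma$, while \eqref{eq:mart} bounds it by $16\sqrt2L/(t\sqrt h)$.

\section{Exact Baselines under Stochastic Domination}\label{sec:sd}

Proposition~\ref{prop:three} uses two outcomes of nearly equal utility. Stochastic domination depends only on how outcomes are ranked, and for these preferences we can take $\eps=0$. Let $\chi_m$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with $0/1$ entries. Alon and V\~u \cite{AV} proved that $\chi_m=m^{(1/2+o(1))m}$.

\begin{theorem}\label{thm:sd}
Suppose there are $m\ge2$ outcomes and all preferences are given by stochastic domination. Every PIIF policy has an $(m^2\chi_m/2,\,0)$-baseline. Some PIIF policy with $4(m-1)$ individuals has no $(L,0)$-baseline with $L<\chi_{m-1}$. Hence the optimal stretch is $m^{(1/2+o(1))m}$.
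\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $S$ range over the nonempty proper subsets of $\C$, and define
\[
b_i(S)=\max_j\bigl(\pi(j)(S)-d(i,j)\bigr),\qquad Q(b)=\{q\in\R^\C:q(\C)=1,\ q(S)\le b(S)\text{ for all }S\}.
\]
Then $\norm{b_i-b_j}_\infty\le d(i,j)$ and $\pi(i)\in Q(b_i)$. If $b\le1$, the constraints for the sets $\C\setminus\{c\}$ give $Q(b)\subseteq\Delta(\C)$. If $S$ is an upper level set of $u_i$, PIIF gives $\pi(i)(S)\ge p^{i;j}(S)\ge\pi(j)(S)-d(i,j)$ for all $j$, so $b_i(S)=\pi(i)(S)$. Therefore $\pi(i)\succeq_iq$ for every $q\in Q(b_i)$.

Fix $P\in\R^\C$, and consider minimizing $\ip Pq$ over $Q(b)$. A basis of this linear program consists of the equality and $m-1$ of the inequalities, whose rows form an invertible $0/1$ matrix $A$. Call $P$ \emph{generic} if $P^\top A^{-1}$ has no zero entry for any basis. Generic vectors are dense. If $P$ is generic and $Q(b)$ is nonempty, complementary slackness shows that the minimizer $q(b)$ is unique. It equals $A^{-1}b_A$ for any basis that is primal and dual feasible, where $b_A$ lists the corresponding right-hand sides.

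Let $b$ move along the segment from $b_i$ to $b_j$. The set $Q(b)$ stays nonempty by convexity. Dual feasibility of a basis does not depend on $b$, and primal feasibility holds on a closed subsegment. Finitely many such subsegments cover the segment, and on each of them $q(b)=A^{-1}b_A$. Hence
\[
\norm{q(b_i)-q(b_j)}_1\le m^2\chi_m\,d(i,j).
\]
Moreover, $\ip P{q(b_i)}\le\ip P{\pi(i)}$ for every $i$.

Now consider the supplies of all $(m^2\chi_m/2)$-IF policies with $\sigma(i)\in Q(b_i)$ for all $i$. They form a compact convex set. We have shown that the minimum of $\ip P\cdot$ on this set is at most $\ip P{\sum_i\pi(i)}$ for generic $P$. By continuity this holds for all $P$, so the set contains $\sum_i\pi(i)$.

\emph{Lower bound.}
Take an $(m-1)\times(m-1)$ matrix $A$ attaining $\chi_{m-1}$, and view its rows as sets $S_1,\dots,S_{m-1}\subseteq[m-1]$. Let $\xi$ be a column of $A^{-1}$ containing an entry of absolute value $\chi_{m-1}$. Append an $m$th coordinate so that the entries of $\xi$ sum to $0$. Then $\xi(S_r)\in\{0,1\}$ for all $r$, and $\norm\xi_1\ge2\chi_{m-1}$. Choose $\eta\in(0,\frac12]$ so small that $q^\pm=\frac1m\mathbf 1\pm\eta\xi$ are lotteries on $\C=[m]$.

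There are two groups, with distance $0$ within a group and $2\eta$ between them. For each $r$, each group has one member whose utility is the indicator of $S_r$, and one whose utility is the indicator of $\C\setminus S_r$. One group receives $q^+$ and the other receives $q^-$. This is PIIF: since $|q^+(S_r)-q^-(S_r)|\le2\eta$, any envy is removed by moving mass at most $2\eta$ out of the set that the individual likes.

An $(L,0)$-baseline is constant on each group, with values $\sigma^\pm$. Applying \eqref{b:pref} to the two members associated with $S_r$ gives $\sigma^\pm(S_r)=q^\pm(S_r)$. As $A$ is invertible, $\sigma^\pm=q^\pm$. So $2\eta L\ge D(q^+,q^-)=\eta\norm\xi_1\ge2\eta\chi_{m-1}$.
\end{proof}

\section{Baselines in Targeted Advertising: Multiple Tasks}\label{sec:ads}

In the advertising model of Dwork and Ilvento \cite{DI}, each outcome $c$ has its own metric $d_c$. Multiple-task PIIF \cite{KKRY} requires $\pi(i)\succeq_ip^{i;j}$ for some lottery with $|p^{i;j}_c-\pi(j)_c|\le d_c(i,j)$ for all $c$. Accordingly, a multiple-task baseline replaces \eqref{b:if} by $|\sigma(i)_c-\sigma(j)_c|\le L\cdot d_c(i,j)$ for all $c$. Here the pairwise guarantees do not combine.

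\begin{proposition}
For every $h\ge2$ there is a multiple-task PIIF policy, with $h+1$ individuals and $h+1$ outcomes, that has no multiple-task $(L,\eps)$-baseline for any $L$ and any $\eps<1-1/h$.
\end{proposition}
\begin{proof}
The individuals are $0,1,\dots,h$, and the outcomes are the ads $1,\dots,h$ and $\bot$. Let $d_c(0,c)=0$ for each ad $c$. All other distances between distinct individuals are $1$, including those for $\bot$. Individual $0$ is indifferent among all outcomes. Individual $c\ge1$ has utility $0$ for ad $c$ and for $\bot$, and utility $1$ for the other ads. The policy shows ad $c$ to individual $c$, and ad $1$ to individual $0$.

The only nontrivial comparison is that of $c$ with $0$. For it, let $p^{c;0}$ put mass $\pi(0)_c$ on ad $c$ and the rest on $\bot$. This has utility $0$ for $c$, so the policy is multiple-task PIIF.

A baseline cannot use $\bot$, so \eqref{b:pref} forces $\sigma(c)_c\ge1-\eps$. Since $d_c(0,c)=0$, we also have $\sigma(0)_c\ge1-\eps$ for every ad $c$. Hence $h(1-\eps)\le1$.
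\end{proof}

\section{Discussion}\label{sec:disc}

We close by placing the results among earlier work and noting what they leave open.

\subsection{Further related works}

To our knowledge, the existence of baselines for PIIF has not been studied before. The nearest precedent is in \cite{KKRY} itself, whose preference-informed version of statistical parity is defined through a single alternative classifier. Karni, Rothblum and Yona \cite{KRY} study PIIF in two-sided matching. Their positive results concern metrics with values in $\{0,1\}$, where PIIF is envy-freeness within classes.

Market design has considered the opposite direction, in which endowments are given and a fair trade is sought. Yu and Zhang \cite{YZ} study ordinal trading mechanisms under which envy is bounded by differences in endowments. Echenique, Miralles and Zhang \cite{EMZ} study justified envy under participation constraints. We start from the final allocation and look for fair endowments.

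Random low-diameter partitions are due to Bartal \cite{Bartal} and C\u{a}linescu, Karloff and Rabani \cite{CKR}, among others, and Lee and Naor \cite{LN} used them to construct Lipschitz maps. The bound of Theorem~\ref{thm:pool} is never worse than the resulting $O(\log n/\eps)$, and it is asymptotically better whenever $m=n^{o(1)}$. Epasto, Mahdian, Mirrokni and Zampetakis \cite{EMMZ} showed that the optimal $(\ell_\infty,\ell_1)$-Lipschitz constant of a soft-max on $N$ options, at constant error, is $\Theta(\log N)$. Their upper bound is the case of Lemma~\ref{lem:select} in which the lotteries are distinct point masses.

Without the supply condition, finding a baseline is a Lipschitz selection problem; see Fefferman and Shvartsman \cite{FS}. The perturbation in Lemma~\ref{lem:select} is modeled on the Steiner point, which is the optimal selector in Euclidean space and has Lipschitz constant of order the square root of the dimension \cite{PY}. Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS} combined the Steiner point with strongly convex functions to chase nested convex bodies, and used Hadamard matrices for a lower bound in $\ell_1$. Identity \eqref{eq:second} is the standard formula for the second moment of a divergence, and \eqref{eq:mart} is a standard martingale estimate. The encoding by sines and cosines in Section~\ref{sec:lower} is that of random Fourier features \cite{RR}. The sensitivity argument in Section~\ref{sec:sd} is classical in linear programming \cite{CGST}.

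\subsection{Revisiting the assumptions}

Theorem~\ref{thm:main} is a worst-case statement, and a particular policy may have a much better baseline. For structured preferences and a given $\eps$, conditions \eqref{b:if}--\eqref{b:pref} are linear after adding variables for absolute values. An auditor can therefore compute the least stretch for a given policy. A decision-maker can also add the existence of a $(1,0)$-baseline to the convex program of \cite{KKRY}. This would supplement PIIF rather than replace it, since proportionality does not imply envy-freeness.

Our upper bound in Theorem~\ref{thm:main} uses only that the sets $\{q:\pi(i)\succeq_iq\}$ are convex. The lower bound uses expected utilities. For stochastic domination alone with $\eps>0$, Theorems~\ref{thm:main} and~\ref{thm:sd} both give upper bounds, and we have not determined the optimal trade-off. Finally, all of our single-task results are for total variation distance. Other divergences may behave differently.

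\begin{thebibliography}{99}

\bibitem{AV} N. Alon and V. H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79, 1997.

\bibitem{Bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.

\bibitem{BKLLS} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020. arXiv:1811.00999.

\bibitem{CKR} G. C\u{a}linescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.

\bibitem{CGST} W. Cook, A. M. H. Gerards, A. Schrijver, and \'E. Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Programming}, 34, 1986.

\bibitem{DHPRZ} C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In \emph{ITCS}, 2012.

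\bibitem{DI} C. Dwork and C. Ilvento. Fairness under composition. In \emph{ITCS}, 2019.

\bibitem{EMZ} F. Echenique, A. Miralles, and J. Zhang. Fairness and efficiency for probabilistic allocations with participation constraints. arXiv:1908.04336.

\bibitem{EMMZ} A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation--smoothness tradeoffs for soft-max functions. In \emph{NeurIPS}, 2020. arXiv:2010.11450.

\bibitem{FS} C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections: long version. arXiv:1708.00811.

\bibitem{Foley} D. Foley. Resource allocation and the public sector. \emph{Yale Economic Essays}, 7, 1967.

\bibitem{KRY} G. Karni, G. N. Rothblum, and G. Yona. On fairness and stability in two-sided matchings. In \emph{ITCS}, 2022. arXiv:2111.10885.

\bibitem{KKRY} M. P. Kim, A. Korolova, G. N. Rothblum, and G. Yona. Preference-informed fairness. In \emph{ITCS}, 2020. arXiv:1904.01793.

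\bibitem{LN} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160, 2005.

\bibitem{PY} K. Przes\l awski and D. Yost. Continuity properties of selectors and Michael's theorem. \emph{Michigan Math. J.}, 36, 1989.

\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem{Varian} H. Varian. Equity, envy, and efficiency. \emph{J. Econom. Theory}, 9, 1974.

\bibitem{YZ} J. Yu and J. Zhang. Efficient and fair trading mechanisms for resource exchange in market design. arXiv:2005.06878.

\end{thebibliography}

\end{document}
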